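# Patient Buyers Can Make Online Pricing Easier: Square-Root Regret under a Common Unknown Exit Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with unlimited supply posts one price in $[0,1]$ per day to a stream of $T$ buyers, whose values are fixed in advance by an adversary. Buyers wait strategically for better prices, and waiting buyers leave at a common rate $1/\tau$. The seller knows only that $1\le\tau\le\hat\tau$, publishes prices $\Theta(\hat\tau\log T)$ days ahead, and sees the arrival date of each buyer who purchases. We prove that the minimax regret against the best fixed price is $\widetilde\Theta(\sqrt{\hat\tau T})$. The upper bound holds whatever the buyers believe about unpublished prices. For bounded $\hat\tau$, it is below the $T^{2/3}$ rate that is unavoidable when buyers cannot wait at all. If patience is instead private and may equal $1$ or $1+\delta$, where $T^{-1/2}\le\delta\le1$, the regret is $\widetilde\Omega(\delta^{1/3}T^{2/3})$.

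## 1 Introduction

A posted price tells the seller little about a buyer: only whether her value is above or below one threshold. Kleinberg and Leighton [9] showed that learning a price in $[0,1]$ from this feedback costs $\widetilde\Theta(T^{2/3})$ regret. A seller who observed the values would pay only about $\sqrt T$.

Buyers who can wait appear to make matters worse. In the model of Feldman, Koren, Livni, Mansour and Zohar [8], each buyer takes the lowest price in a private window of time. Every price cut then loses revenue, and the $T^{2/3}$ rate arises even with two prices. Those authors chose windows over discounting, the usual model in economics, because a discounting buyer must reason about the seller's future reactions. They also asked about richer feedback, such as arrival dates, and noted that it does not remove their lower bound.

In this paper we study discounting buyers and reach the opposite conclusion. A buyer who waits risks leaving the market, with the same probability each night, so she discounts future surplus geometrically. Waiting is now informative. If the price declines along a suitable path, only buyers with values in a chosen interval will wait. A late purchase therefore bounds a value from both sides.

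Two difficulties stand in the way of using this information. One public price sequence serves all buyers, so an experiment aimed at one buyer affects her neighbors. In addition, the interval being tested depends on the exit rate, which the seller does not know, and departures are never observed. Our contributions are as follows.

(i) We give an algorithm with regret $\widetilde O(\sqrt{\hat\tau T})$ for obliviously adversarial values and a common unknown patience $\tau\in[1,\hat\tau]$. It posts ordinary prices in advance and observes only purchases and the purchasers' arrival dates. The bound is optimal up to logarithmic factors.

(ii) We show that the patience must be nearly common. If it is private and may equal $1$ or $1+\delta$, with $T^{-1/2}\le\delta\le1$, every seller has regret $\widetilde\Omega(\delta^{1/3}T^{2/3})$.

Thus a shared ability to wait lowers the optimal exponent from $2/3$ to $1/2$, and private information about that ability raises it again.

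Section 2 defines the model and states the results. Section 3 gives the algorithm and its analysis, Section 4 proves the lower bounds, and Section 5 discusses what remains open.

### 1.1 Related work

For windows of length at most $\hat\tau$, Koren, Livni and Mansour [10] improved the continuous-price bound of [8] to the optimal $\widetilde O(\hat\tau^{1/3}T^{2/3})$, with sales attributed to arrival dates. Our buyers behave differently, so our result does not contradict the lower bound of [8].

The closest results concern menus of lotteries offered to myopic buyers. Dai, Lin and Slivkins [6] obtain $\widetilde O(\sqrt T)$ regret with two options for i.i.d. values and three options for adversarial values. Zuo [15] obtains it with two options for adversarial values. These papers show that interval queries break the $T^{2/3}$ barrier. Our estimator, like Zuo's, telescopes differences between pairs of prices with prescribed marginals; see also the chaining methods of [4]. In [6, 15] the seller designs a separate menu for each buyer, chooses its allocation probabilities and sees the selected option. Our seller can do none of these things.

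The economic model goes back to Stokey [13] and to Conlisk, Gerstner and Sobel [5]. Our markdown path, which keeps one value indifferent between buying and waiting, comes from [5]. Board [3] describes revenue in terms of such cutoff values. These works take demand and the discount factor as known.

Learning with waiting customers under stochastic demand is studied in [2, 11, 14]. Amin, Rostamizadeh and Syed [1] consider one discounting buyer who purchases repeatedly. Our second lower bound combines the idea of [8], that high-value buyers be the more patient ones, with the random walk of Dekel, Ding, Koren and Peres [7].

## 2 Setup and Main Results

Values $v_1,\dots,v_T\in[0,1]$ are fixed in advance. Buyer $t$ arrives on day $t$ and wants one item. All buyers have the same *patience* $\tau\in[1,\hat\tau]$. Put $\lambda=1/\tau$ and $\gamma=e^{-\lambda}$. Each night, every buyer who has not yet purchased stays with probability $\gamma$, independently of everything else, and otherwise leaves for good.

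The seller knows $T$ and $\hat\tau\le T$. Let $H=\lceil 8\hat\tau\ln(2T)\rceil$. At the start of day $1$ the seller publishes $p_1,\dots,p_{H+1}\in[0,1]$, and at the start of each later day $t$ publishes $p_{t+H}$. The seller observes each purchase when it occurs, together with the purchaser's arrival date, and observes nothing else.

For a buyer of value $v$ who is present on day $t$, let
$$W=\max\Big\{0,\ \max_{1\le k\le H}\gamma^k(v-p_{t+k})\Big\}.$$
By waiting she can secure expected surplus $W$. She cannot get more than $\max\{W,\gamma^{H+1}v\}$, whatever prices are published later. We assume only the following.

- If $v-p_t<W$, she does not buy today.
- If $v-p_t\ge\max\{W,\gamma^{H+1}v\}$, she buys today.

In the remaining case her decision may depend arbitrarily on the past. These rules cover best responses to any beliefs, and hence every equilibrium among the buyers, with ties broken toward buying. A buyer who buys exactly when $v-p_t\ge W$ is called a *price taker*.

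Write $R_v(p)=p\,\mathbf 1\{p\le v\}$. The regret is
$$\mathrm{Regret}_T=\max_{p\in[0,1]}\sum_{t=1}^TR_{v_t}(p)-\mathbb E[\text{revenue on days }1,\dots,T].$$
For i.i.d. values, Myerson's theorem [12] implies that no mechanism earns more in equilibrium than the best fixed price. In that case the benchmark also bounds the revenue of an optimal dynamic policy.

### 2.1 Main Results

**Theorem 1.** *For every value sequence, every common patience $\tau\in[1,\hat\tau]$ and every buyer behavior obeying the two rules above, Algorithm 1 has $\mathrm{Regret}_T=O(\sqrt{\hat\tau T}\log^4T)$.*

**Theorem 2.** *For every $1\le\hat\tau\le T$ and every seller in this model, some value sequence gives $\mathrm{Regret}_T=\Omega(\sqrt{\hat\tau T})$. This holds even if $\tau$ is known and buyers are price takers.*

**Theorem 3.** *Let $\hat\tau=2$ and $T^{-1/2}\le\delta\le1$. Suppose each buyer has her own private patience, equal to $1$ or $1+\delta$. For every seller, some sequence of price takers gives $\mathrm{Regret}_T=\Omega(\delta^{1/3}T^{2/3}/\log T)$.*

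All hidden constants are absolute.

## 3 Algorithm

Suppose first that $\gamma$ is known. To lower the price from $x$ to $x'$ by day $s$, post $x-\gamma^j(x-x')$ on day $s-j$. A buyer arriving on that day buys at once if $v\ge x$, and waits for day $s$ if $x'\le v<x$. Her expected payment is $(1-\gamma^j)R_v(x)+\gamma^jR_v(x')$. The markdown thus tests an interval of values and carries no switching cost.

When $\gamma$ is uncertain, buyers just below $x$ may buy early, which biases the test. Estimating $\gamma$ to accuracy $T^{-1/2}$ by direct sampling would take the entire horizon. Instead, we perturb prices so that every loss caused by the uncertainty can be charged to the probability that a buyer waits. The same probability governs how quickly we learn $\gamma$.

### 3.1 Description

We may assume that $T$ is large and $T\ge\hat\tau\log^8T$, since otherwise Theorem 1 is trivial. Let $n$ be the least power of two with $n\ge T$. For a sufficiently large constant $C$, set
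$$B=32H,\quad L=\lceil\tfrac12\log_2(T/B)\rceil,\quad m=32L^2,\quad \eta=\frac1{64L2^L},\quad \Gamma=C2^L\sqrt{\log T}.$$
Draw $\omega$ uniformly from $[0,1/n]$. The *grid* is $\{\omega+k/n:0\le k<n\}$.

The algorithm maintains a distribution $q$ on the grid and an interval $I=[\lambda_-,\lambda_+]\subseteq[1/\hat\tau,1]$ intended to contain $\lambda$. Let $\delta$ be the least power of two such that $\delta\ge1/n$ and $\lambda_+\le(1+\delta)\lambda_-$. Put $\kappa=m\delta$.

**Warm-up.** Let $\delta_0$ be the largest power of two not exceeding $1/(128m)$. Repeat the following $\lceil C\delta_0^{-2}\log T\rceil$ times: post price $1$ for $H$ days, and then price $0$ for one day. Let $\hat\varphi$ be the average number of sales, per repetition, to buyers who arrived on the $H$ days. Clip $\ln(1+1/\hat\varphi)$ to $[1/\hat\tau,1]$ and call the result $\hat\lambda$. Set
$$I_0=\Big[\frac{\hat\lambda}{1+\delta_0/3},\ (1+\delta_0/3)\hat\lambda\Big]\cap[1/\hat\tau,1],\qquad J=\lceil1/\min I_0\rceil .$$
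Later intervals are subsets of $I_0$. Hence $\kappa\le1/128$ always holds. Also $J\le H$, and $1\le\nu J\le3$ for all $\nu\in I_0$.

**Transitions.** The price stays at a *target* $x$ until a transition to a new target $x'$. A transition on day $s$ posts $x'$ from day $s$ onward. It sets the prices on days $s-j$, for $1\le j\le H$, as follows.

- If $x'<x$, then $p_{s-j}=x-e^{-\lambda_-j}(x-x')$. These are *markdown days*.
- If $x'\ge x$, draw $K$ with $\Pr(K\ge j)=e^{-\lambda_+j}$. Then $p_{s-j}=x'$ for $j\le K$, and $p_{s-j}=x$ otherwise.

Transition days will always be more than $2H$ apart.

**Pairs of targets.** Let $F$ be the distribution function of $q$ and $Q$ its quantile function, so that $Q(z)\le p$ if and only if $z\le F(p)$. Split $(0,1]$ into *bands* $(2^{-k},2^{1-k}]$, $k\ge1$. Write $\langle z\rangle$ for the lower endpoint of the band of $z$, and $z\sim y$ if $z$ and $y$ share a band.

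Independently draw $z$ uniformly from $(0,1]$, $u$ uniformly from $[1/2,1]$, $\ell$ uniformly from $\{0,\dots,L-1\}$, a fair bit $\beta$, and $\sigma\in\{0,\delta,\dots,(m-1)\delta\}$ with
$$\Pr(\sigma\le k\delta)=\Big(1-\frac1{2L}\Big)^{m-1-k}.\tag{1}$$
Put $h=2^{-\ell}$ and define
$$P_\sigma(z)=(1-\sigma)Q(z)+\sigma Q(u\langle z\rangle),\qquad M(z)=\tfrac12\big(P_\kappa(z/2)+P_\kappa(z)\big).$$
Both functions are nondecreasing in $z$, and $P_\sigma$ is nonincreasing in $\sigma$. The pair $(x,x')$ is of one of three kinds.

| Kind | Probability | $x$ | $x'$ |
|---|---|---|---|
| probe | $1/2$ | $P_\sigma(z)$ | $P_\sigma((z-h)\bmod 1)$ |
| wide | $1/2-32\kappa$ | $P_\kappa(z)$ | $P_\kappa((z+\beta)/2)$ |
| raised | $32\kappa$ | $M(z)$ if $\beta=0$, and $P_\kappa((z+1)/2)$ if $\beta=1$ | $x$ |

The targets $x$ and $x'$ have the same law, which we call $\mu$. Probes estimate revenue differences. Wide pairs use the larger shift $\kappa$, and their extra sales pay for the bias of the probes. Raised pairs recover the margin lost by shifting prices down.

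**Tests.** A test of buyer $t$ makes the transition from $x$ to $x'$ on day $t+o$, where the *offset* $o$ is uniform on $\{0,J,H+1\}$. Let $Y_k$ indicate that this buyer purchases on day $t+k$.

Define $Q_h(z)=Q(z-h)$ if $z-h\sim z$, and $Q_h(z)=0$ otherwise. Let
$$\hat D=\begin{cases}(Q(z)-Q_h(z))\,Y_0&\text{for a probe with }o=H+1,\\ -Q_h(z)\,e^{\lambda_-J}\,Y_J&\text{for a probe with }o=J,\\ 0&\text{otherwise.}\end{cases}$$
With $h_*=2^{1-L}$ and $K_\ell(y,z)=\max\{1,2^{\ell-1}\}\,\mathbf 1\{y-2^{-\ell}<z\le y,\ z\sim y\}$, put
$$\tilde g(y)=Q(y)-Q_{h_*}(y)+6L\,K_\ell(y,z)\hat D.$$
The revenue estimate $\hat g(p)$ of a grid price $p$ is the average of $\tilde g$ over $\{y:Q(y)=p\}$. Since $\lambda_-J\le3$, we always have $|\hat g|\le1/\eta$.

The test also produces a statistic for the exit rate, which is continuous and nondecreasing in $\nu$:
$$Z(\nu)=\mathbf 1\{x'<x\}\Big(\mathbf 1\{o=J\}\sum_{k=0}^Je^{\nu k}Y_k-\mathbf 1\{o=0\}Y_0\Big).$$

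---

**Algorithm 1:** Pricing with an unknown exit rate

1. Run the warm-up. Post price $1$ for $H$ further days, and then the first target $x_1$ for $B$ days. Divide the remaining time into as many epochs $i=1,\dots,N$ of $B$ days as possible, leaving at least $B$ days at the end.
2. Draw independent fair bits $\xi_1,\dots,\xi_{N+1}$.
3. For each epoch $i$:
   - Set $q_i(p)\propto\exp\big(\eta\sum_{k\le i-4}\hat g_k(p)\big)$.
   - Set $I_i=\{\nu\in I_{i-1}:|\sum_{k\le i-4}Z_k(\nu)|\le\Gamma\}$. If this set is empty, keep $I_{i-1}$.
   - Draw $t_i$ uniformly from the first quarter, middle half or last quarter of the epoch, according as $\xi_i+\xi_{i+1}$ is $0$, $1$ or $2$.
   - Using $(q_i,I_i)$, draw a pair $(x_i,x_i')$ and test buyer $t_i$. This yields $\hat g_i$ and $Z_i$.
   - If $i<N$, make a transition from $x_i'$ to $x_{i+1}$ on day $t_i+4H$, using $I_i$.

---

Each $t_i$ is uniform in its epoch. A last quarter is never followed by a first quarter, so $t_{i+1}-t_i>8H$ and the transitions have the promised spacing. The state $(q_i,I_i)$ is available well before any price depending on it must be published.

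Let $\mathcal F_i$ contain the draws of epochs up to $i$, including $\xi_{i+1}$, and the market history through day $t_i+J$. For $i\le0$ it contains only $\omega$ and the warm-up. No later draw affects a price published by day $t_i+J$. Hence the random bits used by epochs $i+2,i+3,\dots$ are independent of $\mathcal F_i$. Also, $(q_i,I_i)$ is $\mathcal F_{i-4}$-measurable.

All targets lie in $\omega+\mathbb Z/(2n^2)$. Except with probability $4/n$, every value is at distance at least $n^{-4}$ from this lattice. We fix such an $\omega$ from now on, at a cost of $O(1)$ in regret.

### 3.2 The response to a transition

**Lemma 4.** *Suppose the next transition, if any, is from $x$ to $x'$ on day $s$ and uses an interval containing $\lambda$.*

*(a) On a day $t$ that is not a markdown day, a present buyer buys if and only if $v\ge p_t$.*

*(b) On a markdown day she buys if $v\ge x$, and does not buy if $v<x-\delta(x-x')$.*

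*(c) Let $1\le j\le H$ and $w=e^{-\lambda_+j}$. A buyer arriving on day $s-j$ pays in expectation at least*
$$(1-w)R_v(x)+wR_v(x')-\delta(x-x')_+\mathbf 1\{x\le v\}.$$

*Proof.* A buyer with $v<p_t$ never buys. A value that is at least a target exceeds it by at least $n^{-4}\ge\gamma^{H+1}$. If $x'\ge x$, or if there is no further transition, none of the next $H$ prices is below today's. This gives (a) in those cases.

Now let $x'<x$, and put $\bar\gamma=e^{-\lambda_-}\ge\gamma$. On day $s-j$, the price $k\le H$ days ahead is at least $x-\bar\gamma^{(j-k)_+}(x-x')$. For $v\ge x$ this implies
$$W\le\gamma(v-x)+\bar\gamma^j(x-x').$$
If $j\le H$, the right side is at most $v-p_{s-j}$. If $j>H$, the same holds because $\bar\gamma^j\le n^{-8}\le(1-\gamma)n^{-4}$. So she buys, which proves (a) and the first part of (b).

On a markdown day, today's price $p$ and tomorrow's price $p'$ satisfy $p-p'=(1-\bar\gamma)(x-p')$. Waiting one day is therefore strictly better than buying when
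$$v<p'+\rho(x-p'),\qquad \rho=\frac{1-\bar\gamma}{1-\gamma}.$$
Concavity of $1-e^{-a}$ gives $1\ge\rho\ge\lambda_-/\lambda\ge1-\delta$. Since $p'\ge x'$, part (b) follows.

For $x'\ge x$, part (c) follows from (a) and the law of $K$. Let $x'<x$. A buyer with $v\ge x$ pays $x-\bar\gamma^j(x-x')$, and $\bar\gamma^j-w\le\delta\lambda_-je^{-\lambda_-j}\le\delta$. A buyer with $x'\le v<x$ purchases by day $s$ unless she has left. She pays at least $\gamma^jx'\ge wx'$ in expectation. ∎

The weight $w$ does not depend on the direction of the transition. This is the reason for raising prices at a random time.

### 3.3 The revenue of a pair

Fix $q$, $\delta$ and a value $v$. For a fixed shift $a\in[0,\kappa]$, let $G(a)=\mathbb E[Q(z)\mathbf 1\{P_a(z)\le v\}]$. This is nondecreasing in $a$. Define
$$\Phi(v)=\tfrac12\mathbb E\,G(\sigma)+\tfrac12G(\kappa),\qquad \chi(v)=\Pr\big(x'\le v<x-\delta(x-x')\big).$$
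On the event defining $\chi$, the buyer plans to wait until the end of the markdown. We will compare both the actual and the estimated revenue with $\Phi$.

If $x$ and $x'$ both have law $\mu$, then under any coupling
$$\mathbb E[(x-x')_+\mathbf 1\{x\le v\}]=\int_0^v\Pr(x'\le p<x\le v)\,dp\le\Lambda(v):=\int_0^v\min\{\mu[0,p],\mu(p,v]\}\,dp.\tag{2}$$

**Lemma 5.** $\ \mathbb E_{x\sim\mu}R_v(x)-\delta\Lambda(v)\ge\Phi(v)-128\kappa\chi(v)$.

*Proof.* Given $u$, let $\theta$ be the length of the initial interval $\{z:M(z)\le v\}$. Put
$$S(p)=\mathbb E_u\min\{F(p),(\theta-F(p))_+\},\qquad S=\int_0^1S(p)\,dp.$$
For $c>1$, Fubini's theorem gives
$$\int_0^\theta\big(Q(z)-Q(z/c)\big)\,dz=\int_0^1\min\{(c-1)F(p),(\theta-F(p))_+\}\,dp.\tag{3}$$
The expectation of (3) equals $S$ for $c=2$ and is at most $3S$ for $c=4$.

*Cost of shifting.* For $a\le\kappa$ we have $P_a(z)\ge M(z)$. Since $u\langle z\rangle\ge z/4$, we also have $Q(z)-P_a(z)\le\kappa(Q(z)-Q(z/4))$. Therefore
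$$\mathbb E\,R_v(P_a(z))\ge G(a)-3\kappa S.\tag{4}$$

*Cost of transitions.* By the table, $x\ge Q(y/4)$ for a uniform variable $y$: take $y=(z+\beta)/2$ for raised pairs and $y=z$ otherwise. Thus $\mu[0,p]\le4F(p)$.

Also $M(y')\le x\le Q(y')$, where $y'=(z+1)/2$ for raised pairs with $\beta=1$, and $y'=z$ otherwise. The variable $y'$ is independent of $u$ and has density at most $2$. The event $p<x\le v$ forces $F(p)<y'\le\theta$, so $\mu(p,v]\le2\,\mathbb E_u(\theta-F(p))_+$.

Since $Q(z/8)\le M(z)\le Q(z)$, we have $F(v)\le\theta\le8F(v)$. If $F(p)\le F(v)/2$, then $S(p)=F(p)$, and so $\mu[0,p]\le4S(p)$. Otherwise $\theta\le16F(p)$, and so $\mu(p,v]\le30S(p)$. Hence
$$\delta\Lambda(v)\le30\delta S\le\kappa S.\tag{5}$$

*Gain from raising.* For $a\le b$ we have $R_v(b)-R_v(a)\ge(b-a)\mathbf 1\{b\le v\}-\mathbf 1\{a\le v<b\}$. Moreover, $M(z)-P_\kappa(z/2)\ge\frac14(Q(z)-Q(z/2))$. By (3),
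$$\mathbb E\big[R_v(M(z))-R_v(P_\kappa(z/2))\big]\ge\frac S4-\Pr\big(P_\kappa(z/2)\le v<M(z)\big)\ge\frac S4-8\chi(v).$$
The last step holds because a wide pair with $\beta=0$ has probability at least $1/8$, its midpoint is $M(z)$, and $\delta\le1/2$.

The law $\mu$ is obtained from the equal mixture of $P_\sigma(z)$ and $P_\kappa(z)$ by moving mass $16\kappa$ from the law of $P_\kappa(z/2)$ to that of $M(z)$. With (4), this gives
$$\mathbb E_\mu R_v\ge\Phi(v)-3\kappa S+4\kappa S-128\kappa\chi(v).$$
Subtracting (5) proves the lemma. ∎

Targets spill into neighboring epochs, so we also need $\mu$ to be stable.

**Lemma 6.** *Let $\mu,\mu'$ be built from $q,q'$ with the same $\delta$, and let $\Delta=\|q-q'\|_1$. Their distribution functions differ by $O(\Delta\log T+1/T)$, uniformly.*

*Proof.* We have $Q'(y)\le Q(y+\Delta)$ whenever $y+\Delta\le1$. The two laws are mixtures, with the same weights, of the laws of $P_a(z)$ and $M(z)$, where $z$ is uniform on $(0,1]$ or on the top band. Each of these prices is a fixed convex combination of the quantiles at $z$, $z/2$, $u\langle z\rangle$ and $u\langle z\rangle/2$.

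On each rectangle $(b,2b]\times[1/2,1]$, where $(b,2b]$ is a band, consider the translation $(z,u)\mapsto(z+2\Delta,u+2\Delta/b)$. If the image stays in the rectangle, all four arguments increase by at least $\Delta$. The price built from $q'$ at the original point is then at most the price built from $q$ at the image.

The points that leave the rectangle have probability $O(\min\{b,\Delta\})$. These probabilities sum over the bands to $O(\Delta\log T+1/T)$. Translations preserve measure, so $\mu'[0,p]\ge\mu[0,p]-O(\Delta\log T+1/T)$. The reverse inequality follows by symmetry. ∎

### 3.4 The revenue estimates

**Lemma 7.** *Condition on $\mathcal F_{i-2}$ and $t_i$, and suppose $\lambda\in I_i$. Drop the index $i$, and let $v$ be the tested buyer's value. Then:*

*(a) $\mathbb E\,\hat g(p)\ge R_v(p)$ for every grid price $p$;*

*(b) $\mathbb E[q\cdot\hat g]\le\Phi(v)+\kappa\chi(v)+3L2^{-L}$;*

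*(c) $\mathbb E[q\cdot\hat g^2]=O(L^3)$.*

*Proof.* Fix $u$ and $\sigma$ for the moment. Put $f(z)=\mathbf 1\{P_\sigma(z)\le v\}$ and $r(z)=Q(z)f(z)$. Define
$$D_h(z)=r(z)-Q_h(z)f(z-h),\qquad A_\ell(y)=2^\ell\int_{y-2^{-\ell}}^yr(z)\mathbf 1\{z\sim y\}\,dz,$$
where the second term of $D_h$ is zero if $z-h\not\sim z$.

We have $A_0(y)=\int K_0(y,z)D_1(z)\,dz$. For $\ell\ge1$, splitting the range of integration of $A_{\ell-1}$ in half gives $A_\ell(y)-A_{\ell-1}(y)=\int K_\ell(y,z)D_{2^{-\ell}}(z)\,dz$. Hence
$$\sum_{\ell=0}^{L-1}\int K_\ell(y,z)D_{2^{-\ell}}(z)\,dz=A_{L-1}(y).\tag{6}$$
A band of length $b$ contributes at most $\min\{b,h\}$ to the integral of $Q-Q_h$. For $h=2^{-\ell}$ this gives
$$\int_0^1(Q-Q_h)\le(\ell+1)h\le Lh.\tag{7}$$

Now fix a probe with parameters $\ell,z$. At offset $H+1$, Lemma 4(a) gives $Y_0=f(z)$. Suppose $z-h\sim z$. At offset $J$, Lemma 4 gives
$$\mathbb E\,Y_J\le e^{-\lambda J}\mathbf 1\{x'\le v<x\}=e^{-\lambda J}\big(f(z-h)-f(z)\big),\tag{8}$$
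with equality unless $x-\delta(x-x')\le v<x$. Because $z$ and $z-h$ share a band, $x-x'\le Q(z)-Q(u\langle z\rangle)$. Thus the exceptional values lie in $[P_{\sigma+\delta}(z),P_\sigma(z))$.

Since $0\le(\lambda-\lambda_-)J\le3\delta$, the sum over the three offsets of the conditional means of $\hat D$ equals $D_h(z)+E_\ell(z)$, where
$$0\le E_\ell(z)\le3\delta\,\mathbf 1\{x'\le v<x-\delta(x-x')\}+Q(z)\,\mathbf 1\{P_{\sigma+\delta}(z)\le v<P_\sigma(z)\}.\tag{9}$$
If $z-h\not\sim z$, the same holds with $E_\ell(z)=0$. A probe with a given level and offset has probability $1/(6L)$. By (6),
$$\mathbb E\,\tilde g(y)=Q(y)-Q_{h_*}(y)+\mathbb E_{u,\sigma}\Big[A_{L-1}(y)+\sum_\ell\int K_\ell(y,z)E_\ell(z)\,dz\Big].\tag{10}$$

(a) The function $f$ is nonincreasing, so $A_{L-1}(y)\ge Q_{h_*}(y)f(y)$. Thus (10) is at least $\mathbb E\,r(y)$. This is at least $R_v(Q(y))$, because $P_\sigma\le Q$. Average over $\{y:Q(y)=p\}$.

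(b) We have $q\cdot\hat g=\int\tilde g$, $\int A_{L-1}\le\int r$ and $\int K_\ell(y,z)\,dy\le1$. A probe of a given level has probability $1/(2L)$. Integrating (10) and using (7) and (9), we get
$$\mathbb E[q\cdot\hat g]\le Lh_*+\mathbb E\,G(\sigma)+6L\delta\chi(v)+L\,\mathbb E[G(\sigma+\delta)-G(\sigma)].$$
By (1), $\Pr(\sigma=k\delta)=\Pr(\sigma\le k\delta)/(2L)$ for $k\ge1$, and $\Pr(\sigma=0)\le2^{-L}$. Therefore
$$\mathbb E[G(\sigma+\delta)-G(\sigma)]\le2^{-L}+\sum_{k=0}^{m-1}\frac{\Pr(\sigma\le k\delta)}{2L}\big(G((k+1)\delta)-G(k\delta)\big)=2^{-L}+\frac{G(\kappa)-\mathbb E\,G(\sigma)}{2L}.$$
Substituting this and using $6L\delta\le\kappa$ proves (b).

(c) The set of $z$ with $z-h\sim z$ and $f(z-h)\ne f(z)$ has length at most $h$. By (7) and (8), $\mathbb E[\hat D^2\mid\ell]\le(L+e^6)2^{-\ell}$. Also $\int K_\ell(y,z)^2dy\le2^\ell$. Jensen's inequality now gives $\mathbb E[q\cdot\hat g^2]\le\mathbb E\int\tilde g^2=O(L^3)$. ∎

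### 3.5 Learning the exit rate

Let $\Phi_i$ and $\chi_i$ be the averages of $\Phi(v_t)$ and $\chi(v_t)$ over the buyers of epoch $i$, computed with $(q_i,I_i)$.

**Lemma 8.** *With probability at least $1-2/T$, we have $\lambda\in I_i$ for all $i$, and $\sum_i\delta_i\chi_i=O(\Gamma\log T)$.*

*Proof.* In the warm-up, each buyer who arrives at price $1$ waits, and takes the free item if she is still present. The count in one repetition is therefore a sum of independent indicators, with mean $(1-\gamma^H)/(e^\lambda-1)\ge1/e$. By a Chernoff bound, except with probability $1/T$, the number $1/\hat\varphi$ is within a factor $1+\delta_0/3$ of $e^\lambda-1$. Concavity of $\ln(1+a)$ then gives $\lambda\in I_0$. Condition on this event, so that $1\le\lambda J\le3$.

Let $\bar Z_i(\nu)=\mathbb E[Z_i(\nu)\mid\mathcal F_{i-2}]$. For $0\le\nu\le2\lambda$ we have $|Z_i(\nu)|\le e^6$. Apply Azuma's inequality to even and odd epochs separately. Except with probability $1/T$,
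$$\Big|\sum_{k\le i}\big(Z_k(\nu)-\bar Z_k(\nu)\big)\Big|\le\Gamma\tag{11}$$
holds for all $i$, for $\nu=\lambda$, and for all $\nu=(1\pm\zeta)\lambda$ with $\zeta\in[1/n,1/2]$ a power of two.

Suppose $\lambda\in I_i$, and consider a test with $x'<x$. At offset $J$, a buyer with $v\ge x'$ purchases within $J$ days unless she leaves, and a buyer with $v<x'$ does not. The process $e^{\lambda k}\mathbf 1\{\text{she survives }k\text{ nights}\}$ is a martingale. Optional stopping gives
$$\mathbb E\sum_{k=0}^Je^{\lambda k}Y_k=\mathbf 1\{v\ge x'\}.$$
This equals $Y_0$ at offset $0$. Hence $\bar Z_i(\lambda)=0$. By (11) and induction, $\lambda\in I_i$ for every $i$.

On the event defining $\chi$, at offset $J$, the buyer purchases on day $t_i+J$ with probability $e^{-\lambda J}$. Every term of $Z_i$ is nondecreasing in $\nu$, so
$$\bar Z_i((1+\zeta)\lambda)\ge\frac{\chi_i}3\big(e^{\zeta\lambda J}-1\big)\ge\frac{\zeta\chi_i}6,\qquad \bar Z_i((1-\zeta)\lambda)\le-\frac{\chi_i}3\big(1-e^{-\zeta\lambda J}\big)\le-\frac{\zeta\chi_i}6.$$
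Put $X_i=\sum_{k\le i-4}\chi_k$. If $\zeta X_i>12\Gamma$, then (11) excludes both points $(1\pm\zeta)\lambda$ from $I_i$, and so $\delta_i\le4\zeta$. Together with $\delta_i\le1$, this gives
$$\delta_i=O\Big(\frac1n+\frac\Gamma{X_i+4}\Big).$$
Finally, $X_i+4\ge\max\{4,\sum_{k\le i}\chi_k\}$. Hence $\sum_i\chi_i/(X_i+4)=O(\log T)$. ∎

### 3.6 Proof of Theorem 1

Note that $N\le4^L$ and $B2^L=O(\sqrt{\hat\tau T\log T})$. Put $V_i=q_i\cdot\hat g_i^2$, with $\hat g_i=0$ and $V_i=0$ for $i\le0$. We always have $V_i\le\eta^{-2}=O(L^2T)$. Lemmas 7(c) and 8 therefore give $\mathbb EV_i=O(L^3)$.

*Exponential weights.* Extend the definition of $q_i$ to $i\le N+4$. Since $|\eta\hat g_i|\le1$, consecutive distributions differ pointwise by a factor of at most $e^2$, and
$$\Big|\frac{q_{i+1}(p)}{q_i(p)}-1\Big|=O(\eta)\big(|\hat g_{i-3}(p)|+q_i\cdot|\hat g_{i-3}|\big).$$
Thus $\sum_p(q_{i+1}(p)-q_i(p))^2/q_i(p)=O(\eta^2V_{i-3})$. By Cauchy–Schwarz,
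$$\mathbb E\|q_{i+1}-q_i\|_1=O(\eta L^{3/2}),\qquad\mathbb E\big|(q_{i+3}-q_i)\cdot\hat g_i\big|=O(\eta L^3).\tag{12}$$
The usual potential argument, using $e^a\le1+a+a^2$ for $|a|\le1$, shows that for every grid price $p$,
$$\sum_i\big(\hat g_i(p)-q_{i+3}\cdot\hat g_i\big)\le\frac{\ln n}\eta+\eta\sum_iq_{i+3}\cdot\hat g_i^2.$$
Take expectations and apply (12) and Lemma 7(a,b). The failure event of Lemma 8 contributes $O(N/(\eta T))$. We obtain
$$\frac1B\sum_{t\text{ in an epoch}}R_{v_t}(p)\le\mathbb E\sum_i(\Phi_i+\kappa_i\chi_i)+O(2^L\log^2T).\tag{13}$$

*Actual revenue.* Fix $1<i<N$ and condition on $\mathcal F_{i-3}$. This determines the states of epochs $i-1$, $i$ and $i+1$. Suppose that $\lambda\in I_{i+1}$ and $\delta_{i-1}=\delta_{i+1}$. The three intervals are nested, so all of them contain $\lambda$.

Condition also on the test days and offsets of these three epochs. This does not change the laws of their six targets. By Lemma 6, the distribution function of each target is within
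$$\varepsilon_i=O\big((\|q_{i-1}-q_i\|_1+\|q_i-q_{i+1}\|_1)\log T+1/T\big)$$
of that of $\mu_i$.

A buyer of epoch $i$ arrives between $t_{i-1}$ and $t_{i+1}$. She arrives either $j\le H$ days before a transition between two of the six targets, or on a day when one of them is simply posted. The conditioning determines which case occurs, and determines $j$. Lemma 4(a,c), the argument for (2), and the identity $\mathbb E R_v(x)=\int_0^v\Pr(p<x\le v)\,dp$ show that her expected payment is at least
$$\mathbb E_{\mu_i}R_{v}-\delta_i\Lambda(v)-O(\varepsilon_i),$$
where $\Lambda$ is computed from $\mu_i$. By Lemma 5, the buyers of epoch $i$ pay at least $B(\Phi_i-128\kappa_i\chi_i-O(\varepsilon_i))$ in expectation.

The sequence $\delta_i$ changes at most $\log_2n$ times. Outside the failure event of Lemma 8, we have therefore omitted only $O(\log T)$ epochs, and $\Phi_i\le1$ in each of them. Summing and using (12) gives
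$$\frac1B\,\mathbb E[\text{revenue}]\ge\mathbb E\sum_i(\Phi_i-128\kappa_i\chi_i)-O(2^L\log^2T).\tag{14}$$

*Conclusion.* By Lemma 8, $\mathbb E\sum_i\kappa_i\chi_i=O(m\Gamma\log T)=O(2^L\log^{7/2}T)$. Subtracting (14) from (13) and multiplying by $B$ bounds the regret within the epochs by $O(\sqrt{\hat\tau T}\log^4T)$.

There are $O(\hat\tau\log^6T)$ days outside the epochs, which is within the same bound. Rounding the best fixed price down to the grid loses at most $1$, and a price below the grid earns at most $1$. ∎

**Remark.** Only Lemma 8 uses that the patience is common. Suppose patience is private but lies in a known subinterval of $[1,\hat\tau]$ whose endpoints have ratio $1+\delta$. Skip the warm-up, keep $I$ fixed at the corresponding interval of rates, and use $\chi_i\le1$. The regret is $O(\sqrt{\hat\tau T}\log^4T+\delta T\log^2T)$; for $\delta>\delta_0$ this bound is trivial. With Theorem 3, this shows that for bounded patience, $\delta\approx T^{-1/2}$ is the threshold for square-root regret, up to logarithmic factors.

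## 4 Lower Bounds

In this section all buyers are price takers. We may continue the market after day $T$, with price $1$ on all unpublished days, since this only increases payments.

**Lemma 9.** *Given the history at her arrival on day $t$, a price taker of value $v$ pays in expectation at most $v\Pr(\text{she buys})-V$, where $V=\max\{0,\max_{0\le k\le H}\gamma^k(v-p_{t+k})\}$.*

*Proof.* Recompute $V$ on each day that she is present. If she buys, her surplus is that day's $V$. If she waits, today's $V$ is at most $\gamma$ times tomorrow's. So $V$, frozen at purchase and set to zero at departure, is a bounded submartingale. She eventually buys or leaves, and hence her expected surplus is at least the initial $V$. ∎

Let $k_t$ be the least $k\in\{0,\dots,H\}$ with $p_{t+k}\le1/2$, and put $k_t=\infty$ if there is none. By Lemma 9, a buyer of value $1$ pays in expectation at most $1-\gamma^{k_t}/2$. A buyer of value $1/2$ must survive until a price of at most $1/2$, so she pays in expectation at most $\gamma^{k_t}/2+\gamma^H$.

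### 4.1 Proof of Theorem 2

Split the days into blocks of length $b=\lfloor\hat\tau\rfloor$. All buyers in a block receive the same value, $1/2$ or $1$, chosen by an independent fair coin.

Let $a_t=\gamma^{k_t}\mathbf 1\{k_t\le H/2\}$. Since $b\le H/2$, the prices determining $a_t$ are published before any buyer of the block acts. Thus $a_t$ is independent of $v_t$, and buyer $t$ pays in expectation at most
$$\mathbb E\big[\tfrac12(1-a_t/2)+\tfrac12(a_t/2)\big]+\gamma^{H/2}\le\tfrac12+(2T)^{-4}.$$
The better of the prices $1/2$ and $1$ earns $\max\{T/2,|\{t:v_t=1\}|\}$. By Khintchine's inequality its expectation is $T/2+\Omega(b\sqrt{T/b})$. Some value sequence therefore gives regret $\Omega(\sqrt{\hat\tau T})$. ∎

### 4.2 Proof of Theorem 3

*The buyers.* We use the random walk of [7]. Let $\pi(t)$ be $t$ minus the largest power of two dividing $t$. Set $U_0=0$, and let the increments $U_t-U_{\pi(t)}$ be independent centered Gaussians with standard deviation $s=c_0/\log T$. Each $U_t$ is a sum of $O(\log T)$ increments. For a small constant $c_0$, we therefore have $\max_t|U_t|\le1/40$ except with probability $1/T$. The intervals $(\pi(t),t]$ are distinct dyadic intervals, so each day lies in $O(\log T)$ of them.

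Let $\varepsilon=c_1(\delta/T)^{1/3}/\log T$ for a small constant $c_1$, and fix a hidden price $p^*\in\{1/2,1\}$. For $p\in\{1/2,1\}$, let $r_t(p)$ be $1/4+U_t+\varepsilon\mathbf 1\{p=p^*\}$, clipped to $[1/5,3/10]$. Given the walk, draw values $v_t\in\{0,1/2,1\}$ independently with
$$\Pr(v_t\ge p)=r_t(p)/p.$$
Each of the three values has probability at least $1/10$. Buyers of value $1$ have patience $1+\delta$, and all others have patience $1$. Their probabilities of staying, $\gamma_+$ and $\gamma_-$, satisfy $\gamma_+-\gamma_-=\Omega(\delta)$ and $\gamma_+\le e^{-1/2}$.

*Revenue.* Put $a_t=\gamma_+^{k_t}$. Values $1$ and $1/2$ pay at most $1-a_t/2$ and $a_t/2+T^{-8}$ respectively. Call day $t$ *costly* in either of two cases:

- $k_t=1$. Then value $1/2$ pays at most $\gamma_-/2=a_t/2-\Omega(\delta)$.
- $k_t=0$, and an arriving buyer of one of the two positive values would wait. Then value $1/2$ pays at most $\gamma_-/2$, or value $1$ pays at most $\gamma_+-1/2$ by Lemma 9. Either amount is a constant below $1/2$.

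Given the walk and the history, buyer $t$ therefore pays in expectation at most
$$(1-a_t)\,r_t(1)+a_t\,r_t(1/2)-c\,\delta\,\mathbf 1\{t\text{ is costly}\}+T^{-8}$$
for a constant $c>0$. Let $X$ count the costly days, and let $\mathcal R$ be the seller's worst-case regret. Comparing with the fixed price $p^*$, shown as a subscript, gives
$$\mathcal R\ge\varepsilon\,\mathbb E_1\sum_ta_t+c\delta\,\mathbb E_1X-O(1),\qquad\mathcal R\ge\varepsilon\,\mathbb E_{1/2}\sum_t(1-a_t)-O(1).\tag{15}$$

*Information.* Remove every buyer $t$ who is still present after day $t+H$. This changes the process with probability at most $T^{-7}$, so (15) remains valid.

Let $A_t=1/2$ if $p_t\le1/2$, and $A_t=1$ otherwise. Call day $t$ *exposed* if it is costly or $1\le k_t\le H$. Every change of $A_t$ from $1$ to $1/2$ follows a costly day. Hence $A_t$ changes at most $2X+1$ times, and there are $O(H(X+1))$ exposed days.

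Consider an observer who receives on day $t$:

1. the number $O_t=U_t+\varepsilon\mathbf 1\{A_t=p^*\}$;
2. the bit $\mathbf 1\{v_t\ge A_t\}$;
3. the value $v_t$, if the day is exposed.

On an unexposed day, either both positive values buy immediately or only value $1$ can ever buy. The bit then suffices to simulate the buyer. So the observer can simulate the whole market using independent randomness.

Apply the chain rule for relative entropy to the observations under the two choices of $p^*$. Given the past, $O_t$ is Gaussian with variance $s^2$. Its two possible means agree if $\pi(t)>0$ and $A_t=A_{\pi(t)}$, and otherwise differ by at most $2\varepsilon$. The latter happens on $O((X+1)\log T)$ days.

Given $O_t$, the bit has the same law in both cases. An exposed value contributes $O(\varepsilon^2)$, because its conditional probabilities are bounded below and differ by $O(\varepsilon)$. Since $H=O(\log T)$,
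$$\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_{1/2})=O\big(\varepsilon^2(1+\mathbb E_1X)\log^3T\big).$$

If $\mathcal R>\varepsilon T$, we are done. Otherwise, for large $T$, (15) gives $1+\mathbb E_1X=O(\varepsilon T/\delta)$, and the relative entropy is $O(c_1^3)$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. Adding the two inequalities in (15) then yields $2\mathcal R\ge\varepsilon T/2-O(1)$. ∎

## 5 Discussion

For a seller who is learning, the choice between private windows and common discounting determines the regret exponent. With private windows, a markdown loses revenue, and arrival dates do not improve the rate. With a common exit rate, a markdown is nearly free and locates values within intervals. The seller then attains the full-information dependence on $T$, without knowing the rate or the buyers' beliefs.

Our results rely on several features of the model. Some lower bound on patience is necessary, since buyers who never wait are subject to the bound of [9]. The warm-up uses that exactly one buyer arrives each day. The factor $\sqrt{\hat\tau}$ in Theorem 2 comes from the requirement to publish prices in advance.

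Two questions remain open. Our algorithm needs the arrival dates of purchasers, and we have not determined the optimal regret when only daily totals are observed. For private patience with $T^{-1/2}\ll\delta\ll1$, we have not proved an upper bound matching $\delta^{1/3}T^{2/3}$.
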